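# PROBE: Minimax Markov Persuasion for Online Federated Learning with Known or Unknown Client Response

Claude

*Autonomous unpublished manuscript*

## Abstract

In Online Federated Learning (OFL), a server can steer participation by paying clients and by disclosing communication conditions. The MOVE algorithm learns to do so with payment regret and constraint violations $\widetilde O(N^2|\mathcal X|\sqrt{mT})$, for $T$ episodes of at most $N$ arrivals, $|\mathcal X|$ states, and $m$ conditions. It requires the clients' response function to be known. We remove this requirement and determine the optimal payment regret both with and without it. Up to logarithmic factors and the trivial cap $NT$, the minimax payment regret is

$$N\sqrt{(m+N)|\mathcal X|T}\quad\text{(known response)},\qquad N\sqrt{(m+N)|\mathcal X|T}+N^{3/2}T^{3/4}\quad\text{(unknown Lipschitz response)}.$$

Our algorithm, PROBE, attains these rates for every $T$, without strict feasibility and without cancellation between episodes. Its constraint violations obey the same bounds, except that an unknown response adds $\sqrt{N|\mathcal X|}\,T^{3/4}$ to the Bayes benefit violation. The known response rate improves on MOVE by a factor of at least $\sqrt{N|\mathcal X|/2}$.

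## 1 Introduction

Clients in OFL arrive one at a time and decide whether an update is worth its communication cost. The server knows more about that cost than they do, so it can influence them through information as well as money. Each decision also changes the network that later clients face. MOVE (Anonymous, 2027) formalizes this as payment minimization under a participation constraint and a Bayes benefit constraint, with unknown condition distributions and transitions. It gives no lower bound, and it leaves the learning of client responses as future work.

Three lines of research bear on these questions. First, online Markov persuasion handles unknown dynamics but has no payments (Wu et al., 2022; Bacchiocchi et al., 2025). Second, pricing with persuasion handles unknown demand but has no dynamics (Agrawal et al., 2023). Third, reinforcement learning has sharp rates for a fixed action set (Zhang et al., 2024; Liu et al., 2026). Here, however, the behavior that the server can induce depends on the estimated prior it publishes, and we show that this changes the rate.

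A sharp guarantee must overcome three obstacles. *(i) Moving beliefs.* An error in the published prior shifts the response at every arrival, and each shift can affect the rest of the episode. *(ii) Simultaneous evaluation.* One mechanism, chosen from the data, must be evaluated in three criteria without learning each transition row in $L_1$. *(iii) A counterfactual constraint.* Bayes benefit refers to the response under no disclosure, which an informative mechanism may never observe.

PROBE addresses the first obstacle by transporting signaling rules in a plane. It addresses the second by searching a small family of rarely updated policies, and the third by occasionally sending an uninformative signal. Our contributions are:

- For a known response, we bound payment regret and both violations by $\widetilde O(N\sqrt{(m+N)|\mathcal X|T})$, under MOVE's protocol and assumptions.
- For an unknown response, we show that an extra $\widetilde O(N^{3/2}T^{3/4})$ suffices for payment and participation, and an extra $\widetilde O(\sqrt{N(N^2+|\mathcal X|)}\,T^{3/4})$ for Bayes benefit.
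- We prove payment regret lower bounds that match in $N$, $|\mathcal X|$, $m$, and $T$ in both settings.

## 2 Related Work

**Persuasion with Payments.** Xin et al. (2025) combined Bayesian persuasion (Kamenica & Gentzkow, 2011) with rewards in OFL. MOVE added unknown controlled dynamics and is the closest work. We use its model, its benchmark, and its reduction to posteriors on two conditions. Its bound has the same form as the full feedback bound of Bacchiocchi et al. (2025). Without dynamics, Agrawal et al. (2023) obtained $\widetilde O(m^{1/3}T^{2/3})$ regret for an unknown demand curve in one variable, and Vurankaya & Topcu (2026) obtained a $T^{3/4}$ rate for privately informed receivers. Table 1 compares the guarantees for the present model.

*Table 1: Guarantees up to logarithmic factors, with $\mathsf R:=N\sqrt{(m+N)\lvert\mathcal X\rvert T}$.*

| Work | Response | Payment regret and participation violation | Bayes benefit violation | Matching regret lower bound |
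|---|---|---|---|---|
| MOVE | known | $N^2\lvert\mathcal X\rvert\sqrt{mT}$ | same | ✗ |
| PROBE | known | $\mathsf R$ | same | ✓ |
| PROBE | unknown | $\mathsf R+N^{3/2}T^{3/4}$ | same, plus $\sqrt{N\lvert\mathcal X\rvert}\,T^{3/4}$ | ✓ |

**Constrained and Minimax Reinforcement Learning.** Efroni et al. (2020) bounded regret and violation without cancellation. Ghosh et al. (2024) and Zhou (2026) controlled shortfalls in each episode by searching over the multiplier of a smoothed policy. Our search over weights follows them, with the fixed point argument familiar from market equilibrium. Inverse count bonuses and their quadratic correction are due to Lee & Oh (2025). Our optimistic exits resemble R-max (Brafman & Tennenholtz, 2002). The union bound over update histories adapts the profiles of Zhang et al. (2024), and our handling of counts that double within an episode follows Zhang et al. (2021).

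**Transport and Exploration.** Dworczak & Kolotilin (2024) proved Lipschitz continuity of persuasion values in a transport metric. Lemma 1 is an elementary statement of that kind, which we combine with the planar matching rate (Ajtai et al., 1984; Fournier & Guillin, 2015). Probing is forced exploration as in partial monitoring (Cesa-Bianchi et al., 2006). Two of our lower bounds use standard testing arguments (Kleinberg et al., 2008; Domingues et al., 2021).

## 3 OFL Participation Control

### 3.1 System Model

The state space $\mathcal X$ consists of nonempty layers $\mathcal X_0=\{x_0\},\dots,\mathcal X_{N-1}$. An additional state $x_\dagger$ ends the episode. Condition $i\in[m]$ has a known cost $\kappa_i\in[0,1]$, and rewards lie in $[\underline\gamma,\overline\gamma]\subseteq[0,1]$. Other bounded ranges reduce to these by rescaling. We write $\nu f$ for the mean of $f$ under a distribution $\nu$.

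A mechanism $\pi=(\gamma,\rho)$ consists of a reward and a signaling rule $\rho_x(s\mid i)$ for each state. Episode $t\in[T]$ starts at $x_0$ and proceeds as follows.

1. The server commits to $\pi_t$ and publishes the priors $\widehat\lambda_{t,x}(i):=(\mathsf N_t(x,i)+1)/(\mathsf N_t(x)+m)$. Here $\mathsf N_t$ counts visits in earlier episodes.
2. At $x\in\mathcal X_n$, it observes $i\sim\lambda_x$ and sends $s\sim\rho_{t,x}(\cdot\mid i)$.
3. The client computes its posterior expected cost $\widehat z$ from the published prior. With probability $p(\gamma_t,\widehat z)$ it participates ($a=1$) and is paid $\gamma_t$. Otherwise $a=0$.
4. The next state is drawn from a distribution $P_e$ on $\mathcal X_{n+1}\cup\{x_\dagger\}$, where $\mathcal X_N=\emptyset$. We call $e=(x,i,a)$ a *row*.

The server observes the trajectory and knows neither $\lambda$ nor $P$.

**Assumption 1.** *For a known constant $L_p$, $|p(\gamma,z)-p(\gamma',z')|\le L_p(|\gamma-\gamma'|+|z-z'|)$.*

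In the *known response* setting, the server is given $p$, as in MOVE. In the *unknown response* setting, it knows only that Assumption 1 holds.

### 3.2 Problem Formulation

Evaluate a fixed mechanism with clients who hold the true prior. Let $q(x)$ be its probability of visiting $x$. Let $A$ and $J$ be its expected numbers of arrivals and participants. Its payment and Bayes benefit residual are

$$C:=\gamma J,\qquad B:=C-\gamma\sum_x q(x)\,p(\gamma,\lambda_x\kappa).$$

The benchmark is

$$C^*:=\min_\pi\{C:\ J\ge q_{\min}A,\ B\le0\}.$$

As in MOVE, we require $0\le q_{\min}\le p(\overline\gamma,\lambda_x\kappa)$ at every state, so that a minimizer $\pi^*=(\gamma^*,\rho^*)$ exists. We take signal sets to be finite, which loses nothing by Carathéodory's theorem.

Let $\bar q_t,\bar A_t,\bar J_t,\bar C_t,\bar B_t$ be the corresponding quantities for episode $t$ as executed, conditional on the past. The reference response in $\bar B_t$ is $p(\gamma_t,\widehat\lambda_{t,x}\kappa)$. MOVE bounds

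$$R_T:=\sum_t\bar C_t-TC^*,\qquad V_T^{\mathrm P}:=\Big[\sum_t(q_{\min}\bar A_t-\bar J_t)\Big]_+,\qquad V_T^{\mathrm B}:=\Big[\sum_t\bar B_t\Big]_+.$$

Our lower bounds apply to $R_T$. Our upper bounds apply to the larger quantities

$$R_T^+:=\sum_t[\bar C_t-C^*]_+,\qquad V_T^{\mathrm P+}:=\sum_t[q_{\min}\bar A_t-\bar J_t]_+,\qquad V_T^{\mathrm B+}:=\sum_t[\bar B_t]_+.$$

## 4 Online Framework for Learning Responses and Persuasion

This section describes PROBE. Let

$$D:=\begin{cases}(m+N)|\mathcal X|&\text{for a known response},\\ (m+N)|\mathcal X|+N\sqrt T&\text{for an unknown response},\end{cases}$$

and, for $\delta\in(0,1)$, set

$$\eta:=\sqrt{D/T},\qquad h:=1/\lceil N/\eta\rceil,\qquad \ell:=\log(8m|\mathcal X|T/\delta).$$

Each performance measure is at most $NT$, so our upper bounds are trivial when $\eta>1/4$. We therefore assume $\eta\le1/4$. Note that $\eta/(2N)\le h\le\eta/N$ and $D/\eta=\eta T$.

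The symbols $\lesssim$ and $K$ indicate constants that depend only on $L_p$. The algorithm uses one sufficiently large constant $c_0=c_0(L_p)\ge1$. The constants in Lemma 2 and Theorem 1 do not depend on $c_0$.

### 4.1 Vector Cost Formulation

An arrival with action $a$ and reference response $r$ is charged

$$c(\gamma,a,r):=\frac1{2N}\big(1+\gamma a,\ 1+q_{\min}-a,\ 1+\gamma(a-r)\big)\in[0,1/N]^3 .$$

An episode that ends after $n$ arrivals receives the final charge $\frac{N-n}{2N}\mathbf 1$. We regard this as the value of $x_\dagger$ in layer $n$. With $r=p(\gamma,\lambda_x\kappa)$, a fixed mechanism has expected total charge

$$\tfrac12\mathbf 1+\tfrac1{2N}\,(C,\ q_{\min}A-J,\ B).\tag{1}$$

Let $v^*$ be this vector for $\pi^*$. Feasibility gives $v_2^*,v_3^*\le1/2$.

### 4.2 Markov Signaling Design

Let $\mathcal Q$ be the set of posteriors supported on at most two conditions, with weights that are multiples of $h$. Then $|\mathcal Q|\le m^2/h$. The Bayes plausible mixtures for a prior $\nu$ form the nonempty polytope

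$$\mathcal Y(\nu):=\Big\{y\in\Delta(\mathcal Q):\sum_\mu y_\mu\,\mu=\nu\Big\}.$$

For $d\in[-1,1]^m$, let $\mathsf W_d(\nu,\nu')$ be the minimum of $\mathbb E[|\kappa_i-\kappa_{i'}|+|d_i-d_{i'}|]$ over couplings $(i,i')$ of $\nu$ and $\nu'$.

**Lemma 1.** *Let $z_s$ be the posterior cost of signal $s$ under a prior $\nu$ and a rule $\rho$. For every $\nu'$, $d$, and $\gamma$, some $y\in\mathcal Y(\nu')$ satisfies*

$$\Big|\sum_\mu y_\mu\,p(\gamma,\mu\kappa)\,\mu d-\mathbb E_{\nu,\rho}[p(\gamma,z_s)d_i]\Big|\le(1+L_p)\mathsf W_d(\nu,\nu')+L_ph .$$

We will take $d_i$ to be the effect of participation on the remaining cost under condition $i$. The prior then matters only through the points $(\kappa_i,d_i)$ in the plane. With $k$ samples, this replaces the sampling error $\sqrt{m/k}$ by $\widetilde O(k^{-1/2})$.

Given a positive planning prior $\widetilde\lambda_x$ and $y_x\in\mathcal Y(\widetilde\lambda_x)$, PROBE uses the signals $\mathcal Q\cup\{s_0\}$ and the rule

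$$\rho_x(s_0\mid i):=h,\qquad \rho_x(\mu\mid i):=(1-h)\,\frac{y_{x,\mu}\,\mu_i}{\widetilde\lambda_x(i)}.\tag{2}$$

The uninformative signal $s_0$ is a *probe*. Under $\widetilde\lambda_x$, the posterior cost is $\widetilde z=\mu\kappa$ after signal $\mu$ and $\widetilde z=\widetilde\lambda_x\kappa$ after a probe. We call $|\widehat z-\widetilde z|$ the *discrepancy* of the arrival. The server can compute it.

### 4.3 Online Environment Estimation

The published prior uses all past data, while the planning estimates change only at checkpoints. They are computed before each episode, and we omit their index $t$.

**States.** The checkpoints start at $0$ and follow $k\mapsto k+1+\lfloor k/m\rfloor$. Let $k_x$ be the largest checkpoint not exceeding $\mathsf N_t(x)$. Let $\widetilde\lambda_x$ be the add-one estimate from the first $k_x$ conditions seen at $x$.

**Rows.** Let $k_e$ be the largest element of $\{0,1,2,4,\dots\}$ not exceeding the number of visits to $e$. Let $\widetilde P_e$ be the empirical law of the first $k_e$ successors, or the point mass at $x_\dagger$ if $k_e=0$.

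**Responses.** For an unknown response, partition $[0,1]^2$ into *fine* square cells of side $h$, and separately into *coarse* square cells of side $1/\lceil1/\eta\rceil$. Since $\eta^2\ge N/\sqrt T$, there are at most $8N^2/\eta^2\le8D$ cells in total.

Each arrival produces a record of its action and discrepancy. After a signal $\mu$, the record is filed in the fine cell containing $(\gamma_t,\widetilde z)$. After a probe, it is filed in the coarse cell containing that point, provided the discrepancy is at most $\eta$.

For a cell $u$, define $k_u$ from its number of records, as for rows. Among the first $k_u$ records, let $\widetilde p_u$ be the mean action, and let $E_u$ be the total discrepancy rounded up to an integer. Both are zero if $k_u=0$.

The *widths* of states, rows, and fine cells are

$$b_x:=\frac{(m+N)\ell^2}{\eta(k_x+1)},\qquad b_e:=\frac{\ell}{\eta(k_e+1)},\qquad b_u:=\frac{\ell/\eta+E_u}{k_u+1}.$$

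If $v$ is the coarse cell containing $(\gamma,\widetilde\lambda_x\kappa)$, the estimated reference response is

$$\widetilde r(\gamma,x):=\min\Big\{1,\ \widetilde p_v+c_0\sqrt{\ell/(k_v+1)}\Big\}.$$

For a known response there are no cells. We then set $\widetilde r(\gamma,x):=p(\gamma,\widetilde\lambda_x\kappa)$, and we read $\widetilde p_u$ as $p(\gamma,\mu\kappa)$ and $b_u$ as $0$ below.

Write $H^2(\nu,\nu'):=\sum_i(\sqrt{\nu_i}-\sqrt{\nu'_i})^2$ for the squared Hellinger distance.

**Lemma 2.** *With probability at least $1-\delta/4$, the following hold in every episode.*

*(i) Every state $x$ satisfies*

$$H^2(\lambda_x,\widetilde\lambda_x)\lesssim\frac{m\ell}{k_x+1},\quad |(\widetilde\lambda_x-\lambda_x)\kappa|\lesssim\sqrt{\frac{\ell}{k_x+1}}+\frac m{k_x+1},\quad \|\widehat\lambda_{t,x}-\widetilde\lambda_x\|_1\lesssim\sqrt{\frac{\ell}{k_x+1}}.$$

*(ii) The expected discrepancy of an arrival at $x$ is at most $K(h+b_x)$.*

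*(iii) If $k_u\ge1$ and $\bar p_u$ is the average true participation probability of the first $k_u$ records of a cell $u$, then $H^2(\mathrm{Ber}(\widetilde p_u),\mathrm{Ber}(\bar p_u))\lesssim\ell/k_u$.*

### 4.4 Online Learning for Markov Persuasion

An *exit test* of width $b$ ends a trajectory with probability $\min\{1,c_0b\}$, in which case the final charge is $-\mathbf 1$. For a reward $\gamma$ and a policy $y=(y_x)$, the *planning process* takes three steps at state $x$.

1. Apply an exit test of width $b_x$. Draw $\mu\sim y_x$ and $i\sim\mu$.
2. Apply an exit test of width $b_u$, where $u$ is the fine cell containing $(\gamma,\mu\kappa)$. Draw $a\sim\mathrm{Ber}(\widetilde p_u)$.
3. Charge $c(\gamma,a,\widetilde r(\gamma,x))$. Apply an exit test of width $b_e$, where $e=(x,i,a)$. Draw the next state from $\widetilde P_e$.

Every coordinate of the remaining charge from layer $n$ lies in $[-1,(N-n)/N]$.

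For weights $w$ in the simplex $\Delta_3$, replace each charge by its inner product with $w$, and add $h\|y_x\|_2^2$ whenever $y_x$ is used. Backward induction on this scalar problem minimizes a strictly convex quadratic over each $\mathcal Y(\widetilde\lambda_x)$. Let $y^{\gamma,w}$ be the resulting policy. Let $\widetilde V^{\gamma,w}(x)\in[-1,1]^3$ be its expected remaining vector charge, without the regularizer.

**Lemma 3.** *For all $w,w'\in\Delta_3$, $\|\widetilde V^{\gamma,w}(x_0)-\widetilde V^{\gamma,w'}(x_0)\|_\infty\le Nm^2h^{-2}\|w-w'\|_1$.*

Let $\Gamma$ be an $h$-net of the reward interval, of size $O(1/h)$. Let $\mathcal W$ be an $h^3/m^2$-net of $\Delta_3$ in $L_1$, of size $O(m^4/h^6)$.

> **Algorithm 1: PROBE.** For $t=1,\dots,T$:
>
> 1. Compute the estimates and widths of Section 4.3.
> 2. Compute $y^{\gamma,w}$ and $\widetilde V^{\gamma,w}$ for all $(\gamma,w)\in\Gamma\times\mathcal W$.
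> 3. Choose $(\gamma_t,w_t)$ to minimize $\widetilde V_1^{\gamma,w}(x_0)$ subject to $\widetilde V_j^{\gamma,w}(x_0)\le\frac12+c_0\eta$ for $j=2,3$. If no pair qualifies, choose any pair.
> 4. Publish $\widehat\lambda_t$ and run the episode with reward $\gamma_t$ and the rule (2) for $y^{\gamma_t,w_t}$.
> 5. Store the trajectory and file its records.

Lines 2 and 3 need to be repeated only when a checkpoint is reached, which happens $O(D\ell)$ times. Each repetition solves $O(|\mathcal X|m^4h^{-7})$ convex quadratic programs with at most $m^2/h$ variables.

## 5 Theoretical Analysis

We show that the finite search contains a good mechanism, compare planning with execution, and then give lower bounds.

### 5.1 Finite Planning Guarantee

**Theorem 1.** *Under Assumption 1, with probability at least $1-\delta/2$, the conclusions of Lemma 2 hold and every episode has a pair $(\gamma,w)\in\Gamma\times\mathcal W$ with*

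$$\widetilde V^{\gamma,w}(x_0)\le v^*+K\eta\mathbf 1 .$$

Thus one Markov policy matches the benchmark in all three coordinates, even when the benchmark has no slack.

### 5.2 Online Learning Guarantee

Let $\widetilde v_t:=\widetilde V^{\gamma_t,w_t}(x_0)$. Let $\bar v_t$ be the conditional expected total charge of the executed episode, using the stage charges $c(\gamma_t,a,\widetilde r(\gamma_t,x))$.

**Lemma 4.** *With probability at least $1-\delta$, the conclusions of Theorem 1 hold and*

$$\sum_{t=1}^T\max_{j\in[3]}\,[\bar v_{t,j}-\widetilde v_{t,j}]_+\lesssim\ell^4\sqrt{DT}.$$

**Theorem 2.** *Under Assumption 1, for every $T\ge1$, Algorithm 1 satisfies the following with probability at least $1-\delta$.*

*(i) If the response is known,*

$$\max\{R_T^+,V_T^{\mathrm P+},V_T^{\mathrm B+}\}\lesssim\ell^4N\sqrt{(m+N)|\mathcal X|T}.$$

*(ii) If the response is unknown,*

$$\max\{R_T^+,V_T^{\mathrm P+}\}\lesssim\ell^4\Big(N\sqrt{(m+N)|\mathcal X|T}+N^{3/2}T^{3/4}\Big),$$

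*and $V_T^{\mathrm B+}$ satisfies the same bound with the additional term $\ell^2\sqrt{N|\mathcal X|}\,T^{3/4}$.*

Up to logarithms, part (i) improves MOVE's Theorem 2 by the factor $N\sqrt{m|\mathcal X|/(m+N)}$. In part (ii), the additional term is absorbed when $|\mathcal X|\le N^2$.

### 5.3 Minimax Lower Bounds

**Theorem 3.** *There are absolute constants $c_1>0$ and $N_0$ with the following property. Let $N\ge N_0$, $|\mathcal X|\ge4N$, $m\ge2$, and $T\ge1$. In either setting, every algorithm, possibly randomized, has an instance with $L_p\le5$ on which*

$$\mathbb E R_T\ge c_1N\min\{T,\sqrt{DT}\}.$$

Theorem 2 with $\delta=1/(2T)$ matches this bound up to logarithms in both settings. Each term of the rate has its own cause:

- Learning transitions costs $N\sqrt{m|\mathcal X|T}$, the usual reinforcement learning rate for $2m|\mathcal X|$ rows.
- Noise in the published prior costs $N^{3/2}\sqrt{|\mathcal X|T}$, even for a server that knows the whole instance.
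- Learning the response costs $N^{3/2}T^{3/4}$.

## 6 Conclusion

We determined the minimax payment regret of Markov persuasion for OFL, up to logarithms, for known and for unknown Lipschitz responses. The maximum of regret and the two violations is also determined when the response is known or $|\mathcal X|\le N^2$. In the remaining case, our bound on that maximum has the optimal exponent of $T$, but its best dependence on $|\mathcal X|$ is open. The lower bounds concern MOVE's add-one publication rule, and the $T^{3/4}$ bound uses responses that are not monotone. Other publication rules or shape restrictions may permit smaller regret.

## References

S. Agrawal, Y. Feng, and W. Tang. Dynamic Pricing and Learning with Bayesian Persuasion. *NeurIPS*, 2023.

M. Ajtai, J. Komlós, and G. Tusnády. On Optimal Matchings. *Combinatorica*, 4(4):259–264, 1984.

Anonymous. MOVE: Learning Markov Persuasion for Online Federated Learning. Under review at *ICLR*, 2027.

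F. Bacchiocchi, F. E. Stradi, M. Castiglioni, A. Marchesi, and N. Gatti. Markov Persuasion Processes: Learning to Persuade from Scratch. *NeurIPS*, 2025.

R. Brafman and M. Tennenholtz. R-max: A General Polynomial Time Algorithm for Near-Optimal Reinforcement Learning. *JMLR*, 3:213–231, 2002.

N. Cesa-Bianchi, G. Lugosi, and G. Stoltz. Regret Minimization under Partial Monitoring. *Mathematics of Operations Research*, 2006.

O. D. Domingues, P. Ménard, E. Kaufmann, and M. Valko. Episodic Reinforcement Learning in Finite MDPs: Minimax Lower Bounds Revisited. *ALT*, 2021.

P. Dworczak and A. Kolotilin. The Persuasion Duality. *Theoretical Economics*, 2024.

Y. Efroni, S. Mannor, and M. Pirotta. Exploration-Exploitation in Constrained MDPs. arXiv:2003.02189, 2020.

N. Fournier and A. Guillin. On the Rate of Convergence in Wasserstein Distance of the Empirical Measure. *Probability Theory and Related Fields*, 2015.

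A. Ghosh, X. Zhou, and N. Shroff. Towards Achieving Sub-linear Regret and Hard Constraint Violation in Model-free RL. *AISTATS*, 2024.

E. Kamenica and M. Gentzkow. Bayesian Persuasion. *American Economic Review*, 101(6):2590–2615, 2011.

R. Kleinberg, A. Slivkins, and E. Upfal. Multi-Armed Bandits in Metric Spaces. *STOC*, 2008.

H. Lee and M. Oh. Minimax Optimal Reinforcement Learning with Quasi-Optimism. *ICLR*, 2025.

C. Liu, Y. Li, and L. F. Yang. Near-Optimal Sample Complexity for Online Constrained MDPs. arXiv:2602.15076, 2026.

I. A. Vurankaya and U. Topcu. Learning to Persuade Privately Informed Receivers. arXiv:2607.28342, 2026.

J. Wu, Z. Zhang, Z. Feng, Z. Wang, Z. Yang, M. I. Jordan, and H. Xu. Sequential Information Design: Markov Persuasion Process and its Efficient Reinforcement Learning. *EC*, 2022.

Y. Xin, J. Lu, S. Cao, G. Li, H. Wang, and G. Wen. DaringFed: A Dynamic Bayesian Persuasion Pricing for Online Federated Learning under Two-Sided Incomplete Information. *IJCAI*, 2025.

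Z. Zhang, X. Ji, and S. S. Du. Is Reinforcement Learning More Difficult Than Bandits? A Near-optimal Algorithm Escaping the Curse of Horizon. *COLT*, 2021.

Z. Zhang, Y. Chen, J. D. Lee, and S. S. Du. Settling the Sample Complexity of Online Reinforcement Learning. *COLT*, 2024.

Z. Zhou. Square-Root Bounds for Strong Regret and Violation in Linear CMDPs without Strict Feasibility. arXiv:2612.37497, 2026.

## A Appendix

### A.1 Preliminaries

**Sample tables.** Give each state $x$ a table of i.i.d. draws from $\lambda_x$, and each row $e$ a table of i.i.d. draws from $P_e$, all independent. Reading the next entry at each visit reproduces the law of the process. Let $\lambda_x^{(k)}$ be the add-one estimate and $P_e^{(k)}$ the empirical law from the first $k$ entries. Apart from one union bound over lists in Appendix A.6, every union bound below is over $e^{O(\ell)}$ events.

**Concentration.** Let $\xi_j$ be martingale differences with conditional variances $\sigma_j^2$ and $|\theta\xi_j|\le1$. Since $e^y\le1+y+y^2$ on $[-1,1]$,

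$$\mathbb E\exp\sum_{j\le k}(\theta\xi_j-\theta^2\sigma_j^2)\le1.\tag{3}$$

Write $\mathbb E_t$ for expectation given the history before episode $t$. Take $\theta=\pm1/2$ in (3). For any fixed collection of $e^{O(\ell)}$ adapted sequences $Y_t\in[0,1]$, with probability at least $1-\delta/4$, all of them satisfy

$$\sum_t\mathbb E_tY_t\le2\sum_tY_t+K\ell,\qquad \sum_tY_t\le2\sum_t\mathbb E_tY_t+K\ell.\tag{4}$$

We also use the following consequence of $\ell/\sqrt{k+1}\le h+\ell^2/(h(k+1))$:

$$\frac{\ell}{\sqrt{k_x+1}}+\frac{m\ell}{\eta(k_x+1)}\lesssim h+b_x.\tag{5}$$

**A concave potential.** On $[-1,1]$, let $\psi(v):=v+\eta(2v-v^2)$. It is concave, with $1\le\psi'\le2$ and $|\psi(v)-v|\le3\eta$. Hence $\psi(v)\ge v$ for $v\ge0$, and $\psi(v)+c\le\psi(v+c)$ whenever $c\ge0$ and $v+c\le1$.

For $f$ with values in $[-1,1]$, we have $\nu\psi(f)=\psi(\nu f)-\eta\operatorname{Var}_\nu f$. It follows that

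$$\nu\psi(f)-\psi(\nu'f)\ \le\ 2[(\nu-\nu')f]_+-\eta\operatorname{Var}_\nu f\ \le\ 5H^2(\nu,\nu')/\eta.\tag{6}$$

For the second inequality, sum $f-\nu f$ against

$$\nu'-\nu=2\sqrt\nu\,(\sqrt{\nu'}-\sqrt\nu)+(\sqrt{\nu'}-\sqrt\nu)^2.$$

Cauchy–Schwarz gives $|(\nu-\nu')f|\le2H\sigma+2H^2$, where $\sigma^2=\operatorname{Var}_\nu f$. Then use $4H\sigma-\eta\sigma^2\le4H^2/\eta$ and $4\le1/\eta$.

### A.2 Proof of Lemma 1

Draw $(i,i')$ from an optimal coupling, and then draw $s\sim\rho(\cdot\mid i)$. Let $\mu^s$ be the law of $i'$ given $s$, and let $z'_s:=\mu^s\kappa$. Conditional Jensen gives $\mathbb E|z_s-z'_s|\le\mathbb E|\kappa_i-\kappa_{i'}|$. Therefore

$$\big|\mathbb E[p(\gamma,z'_s)d_{i'}]-\mathbb E[p(\gamma,z_s)d_i]\big|\le(1+L_p)\mathsf W_d(\nu,\nu').$$

The polytope of posteriors with cost $z'_s$ is defined by nonnegativity and two equalities. Its extreme points thus have at most two positive coordinates, as in MOVE's Lemma 2. Each is a mixture of elements of $\mathcal Q$ with costs within $h$ of $z'_s$, and hence so is $\mu^s$.

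Average these mixtures over $s$ to obtain $y$. Its barycenter is $\nu'$, and $\sum_\mu y_\mu p(\gamma,\mu\kappa)\mu d$ is within $L_ph$ of $\mathbb E[p(\gamma,z'_s)d_{i'}]$. □

### A.3 Proof of Lemma 2

Consider $k\le NT$ successive Bernoulli variables with empirical mean $\widetilde p$ and average conditional mean $\bar p$. Their conditional variances sum to at most $k\min\{\bar p,1-\bar p\}$. Apply (3) with a union bound over $k$ and over $\theta=\pm2^{-j}$, $0\le j\le\lceil\log_2NT\rceil$. Choosing the best $\theta$ gives

$$|\widetilde p-\bar p|\lesssim\sqrt{\min\{\bar p,1-\bar p\}\,\ell/k}+\ell/k .$$

Now $(\sqrt{\widetilde p}-\sqrt{\bar p})^2\le\min\{|\widetilde p-\bar p|,\ |\widetilde p-\bar p|^2/\bar p\}$. Use the first bound if $\bar p\le\ell/k$ and the second otherwise, and argue likewise for the complements. This shows that the squared Hellinger distance is at most $K\ell/k$. Applied to the records of each cell, it proves (iii).

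Apply the same bound to each of the $m$ condition indicators. Every block of $k$ consecutive entries among the first $T$ in the table of $x$ then has an empirical law $\bar\lambda$ with $H^2(\lambda_x,\bar\lambda)\lesssim m\ell/k$. Add-one smoothing changes a law by at most $2m/(k+m)$ in $L_1$, and $H^2\le\|\cdot\|_1\le2H$. The triangle inequality gives the first claim of (i), and Hoeffding's inequality gives the second. Both are trivial if $k_x=0$.

For the third claim, let $k=k_x$ and $n=\mathsf N_t(x)$, so that $n-k\le k/m$. If $n>k$, let $\bar\lambda$ be the empirical law of entries $k+1,\dots,n$. Then

$$\|\lambda_x^{(n)}-\lambda_x^{(k)}\|_1=\frac{n-k}{n+m}\,\|\bar\lambda-\lambda_x^{(k)}\|_1\lesssim\frac{n-k}{k+1}\sqrt{\frac{m\ell}{n-k}}\le\sqrt{\frac\ell{k+1}}.$$

For (ii), omit the indices $t$ and $x$. Bayes' rule gives $\sum_i\widehat\lambda(i)\rho(s\mid i)(\kappa_i-\widehat z_s)=0$. Hence

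$$\Big(\sum_i\widetilde\lambda(i)\rho(s\mid i)\Big)(\widetilde z_s-\widehat z_s)=\sum_i\big(\widetilde\lambda(i)-\widehat\lambda(i)\big)\rho(s\mid i)(\kappa_i-\widehat z_s).$$

Summing absolute values over $s$ bounds the expected discrepancy under $\widetilde\lambda$ by $\|\widehat\lambda-\widetilde\lambda\|_1$. Since $\lambda\le2\widetilde\lambda+2(\sqrt\lambda-\sqrt{\widetilde\lambda})^2$ coordinatewise, its expectation under $\lambda$ is at most $2\|\widehat\lambda-\widetilde\lambda\|_1+2H^2(\lambda,\widetilde\lambda)$. Part (i) and (5) give (ii). □

We record two consequences. Let $(\gamma,z)$ lie in a fine cell $u$, and let $f:\{0,1\}\to[-1,1]$. If $\nu,\nu'$ are $\mathrm{Ber}(\widetilde p_u)$ and $\mathrm{Ber}(p(\gamma,z))$ in either order, then

$$\nu\psi(f)\le\psi(\nu'f)+K(h+b_u).\tag{7}$$

This is trivial if $k_u=0$. Otherwise, combine (6), part (iii), and $|\bar p_u-p(\gamma,z)|\le L_p(2h+E_u/k_u)$. For a known response, (7) follows from Jensen's inequality.

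Next, let $v$ be the coarse cell containing $(\gamma,\widetilde\lambda_x\kappa)$. Each of its records has participation probability within $3L_p\eta$ of $p(\gamma,\widetilde\lambda_x\kappa)$. For large enough $c_0$, part (iii) gives

$$-3L_p\eta\ \le\ \widetilde r(\gamma,x)-p(\gamma,\widetilde\lambda_x\kappa)\ \le\ 3L_p\eta+2c_0\sqrt{\ell/(k_v+1)}.\tag{8}$$

This also holds if $k_v=0$, since then $\widetilde r=1$. For a known response, the middle expression is zero.

### A.4 Proof of Lemma 3

Let $g^w_x(\mu)$ be the optimal remaining scalar cost after $\mu$ is drawn at $x$. It is a minimum, over policies in later layers, of affine functions of $w$ with slopes in $[-1,1]^3$. Hence $\|g_x^w-g_x^{w'}\|_\infty\le\|w-w'\|_1$.

The vector $y_x^{\gamma,w}$ is the Euclidean projection of $-g_x^w/(2h)$ onto $\mathcal Y(\widetilde\lambda_x)$. Projections are nonexpansive, so

$$\|y_x^{\gamma,w}-y_x^{\gamma,w'}\|_1\le\frac{|\mathcal Q|}{2h}\|w-w'\|_1.$$

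Couple the two planning processes. They separate with probability at most $N/2$ times this bound, and their total charges differ by at most $2$ in each coordinate. The claim follows from $|\mathcal Q|\le m^2/h$. □

### A.5 Proof of Theorem 1

Fix $\gamma\in\Gamma$ within $h$ of $\gamma^*$. For $w\in\mathcal W$, let $V^*(x)$ and $Q^*(e)$ be the true remaining scalar costs of $\pi^*$, without the regularizer. They are deterministic and lie in $[0,1]$. At a state $x$, write $Q^*_0(i):=Q^*(x,i,0)$ and $d_i:=Q^*(x,i,1)-Q^*(x,i,0)$. Then

$$Q^*(e)=w\cdot c\big(\gamma^*,a,p(\gamma^*,\lambda_x\kappa)\big)+P_eV^*,\qquad V^*(x)=\lambda_xQ_0^*+\mathbb E_{\lambda_x,\rho_x^*}[p(\gamma^*,z_s)d_i].$$

**Concentration at the benchmark.** With probability at least $1-\delta/4$, for all $w\in\mathcal W$, rows, states, and episodes,

$$\widetilde P_e\psi(V^*)\le\psi(P_eV^*)+Kb_e,\qquad |(\widetilde\lambda_x-\lambda_x)Q_0^*|+\mathsf W_d(\lambda_x,\widetilde\lambda_x)\lesssim h+b_x.\tag{9}$$

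Both claims are trivial at checkpoint zero. For the first, apply (3) with $\theta=\eta/4$ and use $\operatorname{Var}\psi(V^*)\le4\operatorname{Var}V^*$. This gives

$$(P_e^{(k)}-P_e)\psi(V^*)\le\eta\operatorname{Var}_{P_e}V^*+K\ell/(\eta k).$$

The variance cancels because $P_e\psi(V^*)=\psi(P_eV^*)-\eta\operatorname{Var}_{P_e}V^*$.

For the second, $\mathsf W_d$ is the 1-Wasserstein distance, with $L_1$ ground metric, between the images of the two priors under $i\mapsto(\kappa_i,d_i)$. Indeed, every coupling of the images lifts to a coupling of the priors. We use the following case of Theorem 1 of Fournier & Guillin (2015):

> For any law on $[-1,1]^2$, the empirical measure of $k$ independent samples is at expected 1-Wasserstein distance $O(k^{-1/2}\log(1+k))$ from that law, with an absolute constant.

Changing one sample changes this distance by $O(1/k)$, so McDiarmid's inequality adds $O(\sqrt{\ell/k})$. Hoeffding's inequality handles $Q_0^*$, and smoothing adds $O(m/(k+m))$ to both terms. Now (5) gives (9).

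**Scalar optimism.** Work on the events of (9) and Lemma 2. Let $U$ denote the optimal remaining regularized cost of the planning process for $(\gamma,w)$. We show by backward induction that, in layer $n$,

$$U(x)\le\psi(V^*(x))+K_1(N-n)h\tag{10}$$

for a constant $K_1$ depending only on $L_p$. At $x_\dagger$ this holds because $U=V^*\ge0$.

Exit tests remove error terms. Suppose the cost after passing a test of width $b$ is at most $\alpha+Kb$, where $\alpha\ge0$ and $c_0\ge K$. Then the cost before the test is at most $\alpha$. Indeed, it equals $-1$ if $c_0b\ge1$, and otherwise it is at most $(1-c_0b)(\alpha+Kb)-c_0b\le\alpha$.

Let $x\in\mathcal X_n$ and $\Sigma:=K_1(N-n-1)h$. We go through the three planning steps in reverse.

*Step 3.* Induction and (9) give $\widetilde P_eU\le\psi(P_eV^*)+\Sigma+Kb_e$, and the exit test removes $Kb_e$. By (8), Lemma 2(i), (5), and $\eta/N\le2h$, the planned stage charge exceeds that of $\pi^*$ by at most $K(h+b_x)$. Using $\psi(v)+c\le\psi(v+c)$, we get

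$$U(e)\le\psi(Q^*(e))+\Sigma+K(h+b_x).$$

*Step 2.* Apply (7) to $a\mapsto Q^*(x,i,a)$. The exit test removes $Kb_u$ and leaves

$$U(x,i,\mu)\le\psi\big(Q_0^*(i)+p(\gamma,\mu\kappa)d_i\big)+\Sigma+K(h+b_x).$$

*Step 1.* Apply Lemma 1 to $\rho_x^*$, with $\nu=\lambda_x$ and $\nu'=\widetilde\lambda_x$. By (9) and $|\gamma-\gamma^*|\le h$, it yields $y\in\mathcal Y(\widetilde\lambda_x)$ under which the argument of $\psi$ above has mean within $K(h+b_x)$ of $V^*(x)$. The regularizer is at most $h$. By concavity and $\psi'\le2$, the optimal cost after the state's exit test is at most $\psi(V^*(x))+\Sigma+K(h+b_x)$. The test removes $Kb_x$.

None of these constants $K$ depends on $K_1$ or $c_0$. Taking both large enough proves (10).

**From weights to coordinates.** Define $F(w):=\widetilde V^{\gamma,w}(x_0)-v^*$ on $\Delta_3$. The regularizer is nonnegative, so (10) gives $w\cdot F(w)\le K\eta$ for all $w\in\mathcal W$.

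By Lemma 3, $F$ is continuous. Brouwer's theorem gives a fixed point $w^\circ$ of $w\mapsto\operatorname{Proj}_{\Delta_3}(w+F(w))$. The projection inequality states that $(w'-w^\circ)\cdot F(w^\circ)\le0$ for all $w'\in\Delta_3$. Hence $\max_jF_j(w^\circ)\le w^\circ\cdot F(w^\circ)$.

Take $w\in\mathcal W$ within $h^3/m^2$ of $w^\circ$. Lemma 3 gives $\|F(w)-F(w^\circ)\|_\infty\le\eta$. Since $\|F\|_\infty\le2$,

$$\max_jF_j(w)\le w\cdot F(w)+4\eta\lesssim\eta.\qquad\square$$

### A.6 Proof of Lemma 4

**Transition errors.** We first show that, with probability at least $1-\delta/4$, there are numbers $Z_e\ge0$ such that

$$\sum_eZ_e\lesssim D\ell^2,\qquad P_e\psi(f)-\psi(\widetilde P_ef)\lesssim\frac{1+Z_e}{\eta(k_e+1)}\tag{11}$$

in every episode, for every row $e$ and every coordinate $f$ of $\widetilde V^{\gamma_t,w_t}$.

List the changes of the planning statistics in order of occurrence. An entry names a state or row and its new checkpoint, or a cell and its new integer triple $(k_u,k_u\widetilde p_u,E_u)$. Each state contributes $O(m\ell)$ entries, and each row or cell contributes $O(\ell)$. The list therefore has length $O(D\ell)$, over an alphabet of size $e^{O(\ell)}$. There are $e^{O(D\ell^2)}$ possible lists.

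Fix one such list $\omega$. Each of its prefixes, together with the sample tables, defines a planning process. Let $\mathcal F_{n+1}^\omega$ collect the coordinates of $\widetilde V^{\gamma,w}$ on $\mathcal X_{n+1}\cup\{x_\dagger\}$, over all prefixes and all $(\gamma,w)\in\Gamma\times\mathcal W$. This family has $e^{O(\ell)}$ members. It depends only on the tables of layers after $n$, because the response estimates, which all layers share, are fixed by $\omega$.

For a row $e$ in layer $n$, put $\theta=\eta/2$ and

$$Z_e^\omega:=\max_{1\le k\le T}\ \max_{f\in\mathcal F_{n+1}^\omega}k\Big[\theta(P_e-P_e^{(k)})f-\theta^2\operatorname{Var}_{P_e}f\Big]_+.$$

By (3), the expectation of $\exp Z_e^\omega$ over the table of $e$, with all other tables fixed, is $e^{O(\ell)}$. For any other row $e'$ in the same or a later layer, $Z_{e'}^\omega$ does not depend on that table. Integrating the row tables one at a time, in increasing order of layer, gives

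$$\mathbb E\exp\sum_eZ_e^\omega\le e^{O(m|\mathcal X|\ell)}.$$

By Markov's inequality and a union bound, with probability at least $1-\delta/4$, we have $\sum_eZ_e^\omega\lesssim D\ell^2$ for all $\omega$.

Let $Z_e$ be the value for the realized list. If $k_e\ge1$, the first inequality in (6) gives $P_e\psi(f)-\psi(\widetilde P_ef)\le4Z_e/(\eta k_e)$. If $k_e=0$, the difference is at most $4$. This proves (11).

**One episode.** Fix $t$ and a coordinate $j$, and follow the executed episode. The probe coin is independent of the condition, so we may toss it at the start of each arrival. For the analysis, *stop* at the first probe. Also stop, before the action is drawn, if the signal's fine cell $u$ has already received $k_u+1$ records in this episode.

Let $Y_t(u)\in[0,1]$ be the number of records that $u$ receives before stopping, divided by $k_u+1$. The probability of stopping is at most $Nh+\sum_u\mathbb E_tY_t(u)$.

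Let $\Phi$ be the charge accumulated so far plus $\psi$ of the selected policy's remaining planning charge, both in coordinate $j$. Initially $\Phi\le\widetilde v_{t,j}+3\eta$. If the episode ends without stopping, the final $\Phi$ is at least the total charge. At a stop, the eventual total charge exceeds $\Phi$ by at most $3$.

The executed episode has no exit tests. Omitting a test of width $b$ increases $\Phi$ by at most $4c_0b$. The conditional expected increase of $\Phi$ in the three steps is thus bounded as follows.

1. Given no probe, the executed and planned laws of $(i,\mu)$ apply the same channel to $\lambda_x$ and $\widetilde\lambda_x$. Their Hellinger distance is $H(\lambda_x,\widetilde\lambda_x)$. By (6) and Lemma 2(i), the increase is at most $Kb_x$.
2. By (7) and Assumption 1, the increase is at most $K(h+b_u+|\widehat z-\widetilde z|)$.
3. By (11) and $\psi(v)+c\le\psi(v+c)$, the increase is at most $K(\ell+Z_e)/(\eta(k_e+1))$.

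These are pathwise bounds on quantities determined before episode $t$. The dependence of $Z_e$ on later data is therefore harmless. Summing the increases and using Lemma 2(ii) gives

$$\bar v_{t,j}-\widetilde v_{t,j}\lesssim\eta+\sum_x\bar q_t(x)b_x+\sum_e\bar q_t(e)\frac{\ell+Z_e}{\eta(k_e+1)}+\sum_{u\text{ fine}}\Big(\frac\ell\eta+E_u\Big)\mathbb E_tY_t(u).\tag{12}$$

**Summation.** For a state, row, or coarse cell $o$, let $Y_t(o)$ be $1/(k_o+1)$ if its count increases in episode $t$, and $0$ otherwise.

Consider any state, row, or cell $o$, with count $n_t$ before episode $t$. We have $(n_t+1)/2\le k_o+1\le n_t+1$. Since $y\le2\log(1+y)$ on $[0,1]$,

$$Y_t(o)\le4\log\frac{n_{t+1}+1}{n_t+1}.$$

Thus $\sum_tY_t(o)\lesssim\ell$. Apply (4) to all these sequences, and also to the total discrepancy of each episode divided by $N$. With probability at least $1-\delta/4$, every $o$ satisfies

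$$\sum_t\mathbb E_tY_t(o)\lesssim\ell.\tag{13}$$

For states and rows, $\mathbb E_tY_t(o)=\bar q_t(o)/(k_o+1)$. By (11) and (13), the state and row terms of (12) sum to at most $KD\ell^3/\eta=K\ell^3\eta T$.

By (4) and Lemma 2(ii), the total discrepancy over all episodes is at most

$$K\sum_{t,x}\bar q_t(x)(h+b_x)+KN\ell\lesssim\ell^3\eta T.$$

There are at most $8D$ cells, so $\sum_u\max_tE_u\lesssim\ell^3\eta T$. By (13), the last term of (12) sums to at most $K\ell(D\ell/\eta+\ell^3\eta T)\lesssim\ell^4\eta T$.

The right side of (12) is nonnegative and does not depend on $j$, so the lemma follows. The four events used have total failure probability at most $\delta$. □

### A.7 Proof of Theorem 2

For large enough $c_0$, the pair in Theorem 1 qualifies in line 3 of Algorithm 1. Hence $\widetilde v_{t,1}\le v_1^*+K\eta$ and $\widetilde v_{t,2},\widetilde v_{t,3}\le\frac12+c_0\eta$. As in (1),

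$$\bar v_t=\tfrac12\mathbf 1+\tfrac1{2N}\big(\bar C_t,\ q_{\min}\bar A_t-\bar J_t,\ \bar B_t-\Theta_t\big),$$

where

$$\Theta_t:=\gamma_t\sum_x\bar q_t(x)\big[\widetilde r(\gamma_t,x)-p(\gamma_t,\widehat\lambda_{t,x}\kappa)\big].$$

Lemma 4 therefore gives

$$\max\{R_T^+,V_T^{\mathrm P+}\}\lesssim\ell^4N\sqrt{DT},\qquad V_T^{\mathrm B+}\le K\ell^4N\sqrt{DT}+\sum_t[\Theta_t]_+.$$

By Lemma 2(i) and (5), replacing $\widehat\lambda_{t,x}$ by $\widetilde\lambda_x$ in $\Theta_t$ changes the last sum by at most $K\sum_{t,x}\bar q_t(x)(h+b_x)\lesssim\ell^3\eta T$. For a known response nothing then remains, which proves (i).

For an unknown response, (8) leaves $3L_pN\eta T$ plus a constant multiple of

$$\sum_{t,x}\bar q_t(x)\min\Big\{1,\sqrt{\ell/(k_{v(t,x)}+1)}\Big\},\tag{14}$$

where $v(t,x)$ is the coarse cell containing $(\gamma_t,\widetilde\lambda_x\kappa)$.

Call $x$ *mature* in episode $t$ if $k_x+1\ge n_0:=K_2(\ell/\eta^2+m/\eta)$. By Lemma 2(i), for a large enough constant $K_2$, mature states satisfy

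$$\|\widehat\lambda_{t,x}-\widetilde\lambda_x\|_1\le\eta,\qquad |(\widetilde\lambda_x-\lambda_x)\kappa|\le\eta.\tag{15}$$

By (13) and $\eta^2\ge|\mathcal X|/T$, the other states contribute at most

$$Kn_0|\mathcal X|\ell\lesssim\ell^2\big(\sqrt{|\mathcal X|T}/\eta+\eta T\big)$$

to (14).

Let $M_t(v)$ be the sum of $\bar q_t(x)$ over mature states with $v(t,x)=v$. The expected number of probes at these states is $hM_t(v)$. By (15), all of them are filed in $v$. After the first one, the expected number of further probes is at most $Nh\le1$. So $v$ receives a record with probability at least $hM_t(v)/2$, and (13) gives

$$\sum_t\frac{M_t(v)}{k_v+1}\lesssim\frac\ell h.$$

Again by (15), a cell with $M_t(v)>0$ meets one of the $|\mathcal X|$ strips $\{(\gamma,z):|z-\lambda_x\kappa|\le\eta\}$. There are $O(|\mathcal X|/\eta)$ such cells. Since $\sum_{t,v}M_t(v)\le NT$, Cauchy–Schwarz bounds the contribution of mature states to (14) by

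$$K\sqrt{\ell NT}\,\sqrt{\frac{|\mathcal X|\ell}{\eta h}}\lesssim\frac{\ell N\sqrt{|\mathcal X|T}}{\eta}.$$

Substituting $\eta\ge N^{1/2}T^{-1/4}$ proves (ii). □

### A.8 Proof of Theorem 3

Symbols introduced here are local to this proof, and all implied constants are absolute. Every instance has reward interval $[1/2,1]$ and $q_{\min}=1/(4N)$, and it is padded with unreachable states if needed. Every instance satisfies $q_{\min}\le p(1,\lambda_x\kappa)$. Each reference mechanism below has participation probability at least $1/4$ at $x_0$, so it meets the participation constraint.

**Part 1: Unknown transitions.** Let $p(\gamma,z)=3/4-z/2$. Odd conditions have cost $0$ and even conditions have cost $1$. Group the first $2m'$ conditions into consecutive pairs, where $m'=\lfloor m/2\rfloor$.

Layer 1 has $S=|\mathcal X|-N+1$ states, reached uniformly from $x_0$. Each has the uniform prior on $[2m']$. Every other layer has one state, whose prior is the point mass on condition 2. Layers $2,\dots,N-1$ form a deterministic chain.

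Draw independent uniform signs $\sigma_{x,j}$ for $x\in\mathcal X_1$ and $j\in[m']$. If condition $i$ belongs to pair $j$, the row $(x,i,a)$ enters the chain with probability

$$\tfrac12-\epsilon\,\sigma_{x,j}\,\chi,\qquad \chi:=(1-2\kappa_i)(2a-1),\qquad \epsilon:=\tfrac1{24}\min\{1,\sqrt{Sm'/T}\}.$$

Otherwise the episode ends.

The reference mechanism pays $1/2$. In layer 1, it reveals the condition if $\sigma_{x,j}=1$ and only the pair if $\sigma_{x,j}=-1$. Since $p$ is affine, $B=0$. The mean of $\chi$ is $1/2$ in the first case and $0$ in the second. Averaging over the signs,

$$2\,\mathbb EC^*\le\tfrac14+\tfrac12+\tfrac{N-2}4\big(\tfrac12-\tfrac\epsilon4\big).$$

Now consider any algorithm. The pair $(x,j)$ encountered in an episode is uniform and independent of the past and of the signs. Each visit contributes at most $16\epsilon^2$ to the KL divergence between the histories under $\sigma_{x,j}=1$ and $\sigma_{x,j}=-1$, with the other signs fixed. By the chain rule and Pinsker's inequality, every episode satisfies

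$$\mathbb E[\sigma_{x,j}\chi]\le\sqrt{8\epsilon^2T/(Sm')}\le1/8.$$

Every client participates with probability at least $1/4$. In layer 1, the participation probability averaged under $\widehat\lambda_{t,x}$ is $3/4-\widehat\lambda_{t,x}\kappa/2$ for every rule. The true probability is therefore at least $1/2-2\|\widehat\lambda_{t,x}-\lambda_x\|_1$.

The count $\mathsf N_t(x)$ is $\mathrm{Bin}(t-1,1/S)$ and is independent of the table of $x$. Since $\mathbb E[1/(\mathsf N_t(x)+1)]\le S/t$, we have $\mathbb E\|\widehat\lambda_{t,x}-\lambda_x\|_1\lesssim\min\{1,\sqrt{mS/t}\}$. These terms sum to $O(\epsilon T)$. Every participant costs at least $1/2$, so for large enough $N_0$,

$$2\,\mathbb ER_T\ge\tfrac{N-2}{32}\epsilon T-O(\epsilon T)\gtrsim N\min\{T,\sqrt{m|\mathcal X|T}\}.\tag{16}$$

Some choice of signs attains this average. This proves the theorem for $T\le|\mathcal X|$. From now on, assume $T\ge|\mathcal X|\ge4N_0$.

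**An environment for Parts 2 and 3.** Let $\kappa_2=1$ and let all other costs be $0$. Each layer $1,\dots,N-1$ has one *busy* state and $S=\lfloor|\mathcal X|/N\rfloor-1\ge|\mathcal X|/(2N)$ *quiet* states. We also call $x_0$ busy. Busy states have the point mass prior on condition 1. Quiet states have the uniform prior on $\{1,2\}$. The transitions before the last layer are as follows.

- From $x_0$, move with equal probability to the busy state or to a uniform quiet state of layer 1.
- From any other busy state, move to the next busy state.
- From a quiet state, move to the next busy state if $a=1$, and to a uniform quiet state of the next layer if $a=0$.

At a busy state visited $k$ times before, $\widehat z_s\le\rho(s\mid2)/((k+1)\rho(s\mid1))$ whenever $\rho(s\mid1)>0$. The expected posterior cost is thus at most $1/(k+1)$. For every algorithm,

$$\mathbb E\sum_{\text{busy arrivals}}\widehat z\le N(1+\log T).\tag{17}$$

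**Part 2: The published prior.** Let $p(\gamma,z)=[\gamma-z]_+$. The reference mechanism pays $1/2$ and discloses nothing. It has $B=0$, no participation at quiet states, and $J=\frac12(1+\frac{N-1}2)$.

Put $N'=\lfloor N/2\rfloor-1$. Let $\mathsf F$ be the number of episodes in which a client participates at a quiet state in layers $1,\dots,N'$. Each such episode adds at least $N/2$ busy arrivals. A client at a busy state participates with probability at least $1/2-\widehat z$. By (17),

$$2\,\mathbb ER_T\ge\tfrac N4\,\mathbb E\mathsf F-N(1+\log T).\tag{18}$$

Suppose a quiet state has been visited $k$ times, with $k_2$ observations of condition 2. Set $\beta=(k_2+1)/(k+2)$, and let $z_s$ be the posterior cost under the prior $(1-\beta,\beta)$ on $\{1,2\}$. The other conditions have cost zero, so $\widehat z_s\le z_s$ for every signal that can be sent. By Jensen's inequality, the participation probability is at least

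$$\frac12\sum_s\big[(1-\beta)\rho(s\mid1)+\beta\rho(s\mid2)\big]\,[\tfrac12-z_s]_+\ \ge\ \tfrac12[\tfrac12-\beta]_+.$$

Generate the successive quiet visits to layer $n$ from an i.i.d. table of pairs (state, condition). Let $\xi_{n,r}$ be the value of $\frac12[\frac12-\beta]_+$ for the state in entry $r$, computed from the first $r-1$ entries. Let $T_n$ count the episodes that reach a quiet state in layer $n$, so that $T_1\ge T_2\ge\cdots$. Then

$$\mathbb E\mathsf F\ge\mathbb E\sum_{n=1}^{N'}\sum_{r\le T_n}\xi_{n,r},\qquad \mathsf F\ge T_1-T_{N'}.$$

Fix $S<r\le T/4$. There are at least $T/8$ such indices, since $S\le T/N$. The count $k$ is $\mathrm{Bin}(r-1,1/S)$, so

$$\Pr(1\le k\le T/S)\ge1-1/e-1/4\ge1/3.$$

Given $k\ge1$, the Paley–Zygmund inequality and symmetry give $k/2-k_2\ge\sqrt k/4$ with probability at least $3/32$. In that case $\frac12-\beta\ge1/(12\sqrt k)$. Hence

$$\Pr\Big(\xi_{n,r}\ge\tfrac1{24}\sqrt{S/T}\Big)\ge\tfrac1{32}.\tag{19}$$

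There are two cases.

- If $\Pr(T_{N'}<T/4)\le1/64$, then for each $n\le N'$, the event in (19) and the event $r\le T_n$ hold together with probability at least $1/64$. Thus $\mathbb E\mathsf F\gtrsim N\sqrt{ST}\gtrsim\sqrt{N|\mathcal X|T}$.
- Otherwise, use $\Pr(T_1<3T/8)\le e^{-T/32}\le1/128$. Then $\mathsf F\ge T/8$ with probability at least $1/128$, so $\mathbb E\mathsf F\gtrsim T$.

In both cases $\mathbb E\mathsf F\gtrsim\sqrt T$, which dominates the logarithm in (18) for large enough $N_0$. Therefore

$$\mathbb ER_T\gtrsim N\min\{T,\sqrt{N|\mathcal X|T}\}.\tag{20}$$

**Part 3: Unknown response.** Let $\theta=1/(4N)$. Suppose that every client at a quiet state participates with probability $\theta$. Let $\alpha\le1/8$ be the resulting expected number of participants at quiet states in an episode, and let $\Lambda\ge N/2$ be the expected number of busy arrivals. Define

$$g(\gamma):=\frac1{2\gamma}-\frac\alpha\Lambda\in[\tfrac14,1],\qquad p_0(\gamma,z):=\theta+(g(\gamma)-\theta)[1-4z]_+.$$

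Call $\theta$ and $g(\gamma)$ the *nominal* probabilities at quiet and busy states. They give expected payment $\gamma(\alpha+g(\gamma)\Lambda)=\Lambda/2$ for every reward.

Set $M=\lceil64\max\{N,N^{1/2}T^{1/4}\}\rceil$ and $\epsilon=1/(4M)\le\theta/2$. Divide $[1/2,1]^2$ into $M^2$ equal squares. For a square $u$ with center $(\gamma_u,z_u)$, let

$$p_u(\gamma,z):=p_0(\gamma,z)-\big[\epsilon-\max\{|\gamma-\gamma_u|,|z-z_u|\}\big]_+.$$

These responses satisfy Assumption 1 with $L_p=5$.

Telescoping the nominal remaining payment along a trajectory shows that any mechanism has expected payment

$$\frac\Lambda2+\mathbb E\sum_{\text{arrivals}}(\text{actual probability}-\text{nominal probability})\cdot G,\tag{21}$$

where $G$ is the nominal remaining payment after $a=1$, including the reward, minus that after $a=0$. At a busy state, $G=\gamma$. At a quiet state in layer $n$, the payment after $a=1$ is $\gamma[1+g(\gamma)(N-1-n)]$. The payment after $a=0$ is at most $N\theta=1/4$ times this. So $(N-n)/16\le G\le N$ there.

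The reference mechanism for $p_u$ pays $\gamma_u$. At quiet states, it splits the prior into posteriors with costs $1/4$ and $z_u$. The latter has probability at least $1/3$. Participation at these states is therefore at most $\theta-\epsilon/3$, while $p_u(\gamma_u,1/2)=\theta$. Thus $B\le0$. The quiet states of each layer are reached with probability at least $3/8$. By (21),

$$C^*\le\frac\Lambda2-\frac38\cdot\frac\epsilon3\sum_{n=1}^{N-1}\frac{N-n}{16}\le\frac\Lambda2-\frac{\epsilon N^2}{512}.$$

For any algorithm, let $n_u$ count the arrivals with $(\gamma_t,\widehat z)$ in the interior of $u$. Then $\sum_un_u\le NT$. Writing $\mathbb E_u$ for expectation under $p_u$, (17) and (21) give

$$\mathbb E_uR_T\ge\frac{\epsilon N^2T}{512}-\epsilon N\,\mathbb E_un_u-5N(1+\log T).$$

Only these arrivals distinguish $p_0$ from $p_u$. Each contributes KL divergence at most $4\epsilon^2/\theta=N/M^2$. The chain rule, Pinsker's inequality, and Jensen's inequality yield

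$$\frac1{M^2}\sum_u\mathbb E_un_u\le\frac{NT}{M^2}+NT\sqrt{\frac{N^2T}{2M^4}}\le\frac{NT}{2048}.$$

Since $\epsilon N^2T\gtrsim NT^{3/4}$, the logarithmic term is again dominated. For some $u$,

$$\mathbb E_uR_T\gtrsim\epsilon N^2T\gtrsim N\min\{T,N^{1/2}T^{3/4}\}.\tag{22}$$

Bounds (16) and (20) prove the theorem for a known response. They remain valid when the response is withheld, and together with (22) they prove it for an unknown response. □
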